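# Random Consensus Robust PCA by a Parameter Count

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the recovery theorem of Pimentel-Alarcón and Nowak for their robust PCA algorithm, r2pca. The theorem concerns a noiseless low-rank plus sparse matrix whose subspace, coefficients and error values are drawn from absolutely continuous distributions, and whose errors are sufficiently few in every row and column. It guarantees exact recovery with probability 1 and bounds the expected number of iterations. The difficult step is to show that a generic subspace is determined by any family of coordinate projections that satisfies a Hall-type condition. We settle this step with one count: the $d\times r$ bases for which it fails can be described by fewer than $dr$ numbers.

## 1 Introduction

Robust principal component analysis aims to split a data matrix into a low-rank part and a sparse matrix of errors. Building on ransac [1], Pimentel-Alarcón and Nowak [2] introduced r2pca for this task. Their algorithm samples small blocks until it finds ones without errors. Each such block reveals one linear equation satisfied by the underlying subspace, and the subspace is recovered by solving these equations together. The main theorem of [2] says that this succeeds with probability 1 for generic data with sparse enough errors.

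The difficulty is to show that the equations are linearly independent. This is Lemma 1 of [2], which rests on a theorem of Pimentel-Alarcón, Boston and Nowak [3]. Their proof takes four lemmas and two successive block decompositions of a minimal dependent family of equations. The same fact appears in other languages: in Crapo's description of the circuits of a generic point configuration [4] (see also [5]), in Whiteley's work on scene analysis [6], and in the coordinates on the Grassmannian studied by Sturmfels and Zelevinsky [7] (see Tsakiris [8, 9]).

The shortest earlier argument that we know can be assembled from [7, Proposition 4.1] or [10, Lemmas 1–5], together with [8, Section 2]. It has four steps:

1. Hall's marriage theorem provides a family of perfect matchings in the sampling pattern.
2. The determinant criterion for matchings provides a matrix with that pattern and no zero maximal minor.
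3. By duality, the orthogonal complement of its column space is one subspace whose equations are independent.
4. Writing the equations as polynomials in Plücker coordinates extends this example to almost every subspace.

**This paper replaces all four steps by one count.** A minimal dependency among $k+1$ equations has at most $kr-1$ parameters, up to scale, and imposes $kr$ independent linear conditions on a basis of the subspace. Hence almost no basis admits a dependency. The argument needs no matchings, duality or Plücker coordinates, and no example has to be constructed. Besides linear algebra, it uses only that a rational map cannot send a space of smaller dimension onto a set of positive volume.

Counting parameters is a standard technique, and passing to a minimal dependent family is also the first move in [3]. Our contribution is this particular count, which we have not seen used for the lemma, although we have not examined the original proofs in [4, 6]. For completeness we also prove that the two tests in r2pca accept exactly the uncorrupted samples. The estimate of the number of iterations is that of [2], with shorter arithmetic.

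### Organization of the paper

Section 2 contains the assumptions and the theorem. Section 3 describes r2pca, and Section 4 gives the whole proof. Section 5 comments on the assumptions.

## 2 Model and Main Results

Let $1\le r<\min\{d,n\}$. The data is a $d\times n$ matrix
$$M=L+S,$$
where the columns of $L$ lie in an $r$-dimensional subspace $\mathcal U\subset\mathbb R^d$. An entry of $M$ is *corrupted* if the corresponding entry of $S$ is nonzero. The assumptions are those of [2], with the conditioning written out.

- **(A1)** The law of $\mathcal U$ is absolutely continuous with respect to the uniform measure on the Grassmannian $\mathrm{Gr}(r,\mathbb R^d)$.
- **(A2)** Given $\mathcal U$, the columns of $L$ are independent, and each has a Lebesgue density on $\mathcal U$.
- **(A3)** Given $\mathcal U$, $L$ and the corrupted positions, the nonzero entries of $S$ are independent, and each has a Lebesgue density.
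- **(A4)** For a fixed $\alpha\ge1$, each row of $M$ has at most $\frac{n-r}{2(r+1)^{\alpha}}$ corrupted entries, and each column has at most $\frac{d-r}{2(r+1)^{\alpha-1}}$.

The algorithm also takes a pattern $\Omega\in\{0,1\}^{d\times(d-r)}$ with $r+1$ ones in each column. Let $\omega_i\subset\{1,\dots,d\}$ be the support of its $i$th column. The pattern must satisfy

$$\Big|\bigcup_{i\in J}\omega_i\Big|\ \ge\ |J|+r\qquad\text{for every nonempty }J\subset\{1,\dots,d-r\}.\tag{i}$$

An *iteration* of r2pca is one random draw followed by its test.

> **Theorem 1** (Pimentel-Alarcón and Nowak [2]). *Assume A1–A4, and let $\Omega$ be any pattern satisfying (i). With probability 1, r2pca stops and its output satisfies $\operatorname{span}\hat U=\mathcal U$, $\hat L=L$ and $\hat S=S$. Its expected number of iterations is at most*
> $$(d+n-r)\,2^{(r+1)^{2-\alpha}}.$$

## 3 Algorithm

A subscript $\omega$ restricts a vector or matrix to the rows in $\omega$. Algorithm 1 restates r2pca. Its first part collects $d-r$ vectors orthogonal to $\mathcal U$, and its second part fits each column from $r+1$ of its entries. All draws are uniform and use fresh randomness.

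**Algorithm 1: r2pca [2]**

**Input:** $M$, $r$, and a pattern $\Omega$ satisfying (i).

**Part 1: the subspace.**

1. For each $i=1,\dots,d-r$:
   - Draw $r+1$ distinct columns of $M_{\omega_i}$, and repeat until they form a block $M'$ of rank $r$.
   - Choose a nonzero $a_i\in\mathbb R^d$, supported in $\omega_i$, with $(a_i)_{\omega_i}^{\mathsf T}M'=0$.
2. Set $A=[a_1\ \cdots\ a_{d-r}]$, and let $\hat U$ be a basis of $\ker A^{\mathsf T}$.

**Part 2: the coefficients.**

3. For each column $m$ of $M$:
   - Draw a set $\omega$ of $r+1$ rows, and repeat until $m_\omega\in\operatorname{span}\hat U_\omega$.
   - Solve $\hat U_\omega\hat\theta=m_\omega$, and take $\hat U\hat\theta$ as the corresponding column of $\hat L$.

**Output:** $\hat U$, $\hat L$ and $\hat S=M-\hat L$.

## 4 Proof of Theorem 1

We use two textbook facts about Lebesgue measure.

- **(F1)** The zero set of a nonzero real polynomial is null.
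- **(F2)** If $p<q$, the image of a rational map from $\mathbb R^p$ to $\mathbb R^q$, taken where the map is defined, is null.

The first follows from Fubini's theorem by induction. The second holds because the map is locally Lipschitz on its open domain.

The uniform measure on the Grassmannian is the law of the span of a standard Gaussian $d\times r$ matrix. So under A1, a property that holds for the span of almost every $d\times r$ matrix holds for $\mathcal U$ with probability 1.

The first lemma shows that the equations are independent.

**Lemma 1.** *Let $\Omega$ satisfy (i). For almost every $U\in\mathbb R^{d\times r}$, any nonzero vectors $a_1,\dots,a_{d-r}$ with $a_i$ supported in $\omega_i$ and $a_i^{\mathsf T}U=0$ are linearly independent.*

*Proof.* For a set $J$ of $k+1$ indices, let $Z_J$ be the vector space of matrices $B=[b_i]_{i\in J}$ with $b_i$ supported in $\omega_i$ and $\sum_{i\in J}b_i=0$. There are $(k+1)(r+1)$ permitted entries and one equation for each row in $\bigcup_{i\in J}\omega_i$. These equations involve disjoint sets of entries, so (i) gives
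$$\dim Z_J\ \le\ (k+1)(r+1)-(k+1+r)\ =\ kr .$$
Fix a basis of each $Z_J$.

Suppose the conclusion fails for $U$, and take a minimal dependent family $(a_i)_{i\in J}$, with $|J|=k+1\ge2$. Multiplying its members by the coefficients of their dependency, all of which are nonzero, gives a matrix
$$B\in Z_J,\qquad \operatorname{rank}B=k,\qquad B^{\mathsf T}U=0 .$$
Scale $B$ so that one of its coordinates in the fixed basis equals 1. At most $kr-1$ other coordinates remain.

Now choose an invertible $k\times k$ submatrix of $B$. By Cramer's rule, $B^{\mathsf T}U=0$ expresses the corresponding $k$ rows of $U$ as rational functions of those remaining coordinates and the other $d-k$ rows of $U$. Thus $U$ is in the image of a rational map of at most
$$(kr-1)+(d-k)r\ =\ dr-1$$
variables. This map depends only on $J$, the choice of coordinate, and the position of the submatrix. There are finitely many such maps, and each has null image in $\mathbb R^{d\times r}$ by F2. ∎

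From now on, let $U$ be the basis of $\mathcal U$ in reduced column echelon form, and write $L=U\Theta$. Appending $U$ to the data, as $r$ uncorrupted columns, lets us treat both tests at once.

**Lemma 2.** *Assume A1–A3. With probability 1, every $r\times r$ minor of $[U\ L]$ is nonzero, and an $(r+1)\times(r+1)$ block of $[U\ M]$ has rank $r$ if and only if it has no corrupted entry.*

*Proof.* An $r\times r$ minor of $[U\ L]=U[I\ \Theta]$ is a minor of $U$ times a minor of $[I\ \Theta]$. The vanishing of the first factor depends only on $\mathcal U$, and has probability 0 by A1 and F1. The second factor is a nonzero polynomial in $\Theta$, since any columns of $I$ can be completed to a basis. It vanishes with probability 0 by A2 and F1. This proves the first claim. As $[U\ L]$ has rank $r$, so does every uncorrupted block.

Next, condition on $\mathcal U$, $L$ and the corrupted positions. The determinant of a corrupted block is a polynomial in the errors it contains. Setting all but one of these variables to zero leaves an affine function whose slope is, up to sign, an $r\times r$ minor of $[U\ L]$. So the polynomial is nonzero, and by A3 and F1 the block is invertible with probability 1. There are finitely many blocks, so this holds for all of them at once. ∎

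*Proof of Theorem 1.* The conclusions of both lemmas hold with probability 1. Fix data for which they do.

**Part 1.** By Lemma 2, a block $M'$ is accepted exactly when it is uncorrupted. Its columns then lie in $\operatorname{span}U_{\omega_i}$ and have rank $r$, so they span that space. Hence $a_i^{\mathsf T}U=0$. By Lemma 1, $A$ has rank $d-r$. Thus $\ker A^{\mathsf T}$ has dimension $r$ and contains $\mathcal U$, so it equals $\mathcal U$.

**Part 2.** Now $\hat U_\omega$ and $U_\omega$ have the same span, which has dimension $r$ by Lemma 2. So $\omega$ is accepted exactly when $[U_\omega\ m_\omega]$ has rank $r$, that is, when $m_\omega$ is uncorrupted. Write the corresponding column of $L$ as $\hat U\theta$. On acceptance, $\hat U_\omega\hat\theta=m_\omega=\hat U_\omega\theta$, and so $\hat\theta=\theta$. Therefore $\hat L=L$ and $\hat S=S$.

**Iterations.** Let $t=(r+1)^{1-\alpha}\in(0,1]$. Every loop draws $r+1$ out of $N$ items: columns of $M_{\omega_i}$ with $N=n$, or entries of $m$ with $N=d$. In both cases A4 allows at most $t(N-r)/2$ corrupted items. In the first case this follows by summing the row bound over the $r+1$ rows.

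Draw the items one at a time. At least $N-r$ remain before each draw, so each draw is corrupted with conditional probability at most $t/2$. An iteration therefore succeeds with probability at least
$$(1-t/2)^{r+1}\ \ge\ 2^{-t(r+1)}\ =\ 2^{-(r+1)^{2-\alpha}},$$
because the convex function $2^{-t}$ lies below its chord $1-t/2$ on $[0,1]$. So each loop stops with probability 1, after at most $2^{(r+1)^{2-\alpha}}$ iterations in expectation. Summing over the $(d-r)+n$ loops completes the proof. ∎

## 5 More about the Assumptions

The independence in A2 and A3 served only to provide joint densities. The corrupted positions may depend arbitrarily on $L$, subject to A4. The bound on the expected number of iterations also holds conditionally on the data, almost surely.

The role of A1 goes beyond making the minors of $U$ nonzero. The next example, an instance of the classical quadrilateral set of projective geometry, shows why Lemma 1 needs an argument of its own.

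**Example 1.** Let $d=6$, $r=2$, and
$$U=\begin{bmatrix}1&1\\1&2\\1&3\\1&-3\\1&-2\\1&-1\end{bmatrix},\qquad
A=\begin{bmatrix}1&-1&0&0\\-2&0&2&0\\1&0&0&-1\\0&-3&3&0\\0&4&0&-4\\0&0&-5&5\end{bmatrix}.$$
The support of $A$ satisfies (i), every $2\times2$ minor of $U$ is nonzero, and $A^{\mathsf T}U=0$. Yet the columns of $A$ sum to zero, so $\ker A^{\mathsf T}$ is larger than $\operatorname{span}U$.

The count explains why this is exceptional. A matrix with this pattern and zero row sums has six parameters, or five up to scale. If it has rank 3, it determines three rows of $U$ from the other three. This gives $5+6=11$ parameters, while $U$ has 12 entries.
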